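# The Complexity of Learning Gaussian Mixtures with Diagonal Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ Gaussians in $\mathbb R^d$ with diagonal covariances can be estimated from a number of samples nearly linear in $d$. Without separation or genericity conditions, however, the known running times are powers of $d$ whose exponent grows with $k$. We show that this growth is unnecessary. Our algorithm learns every such mixture to total variation error $\epsilon$ in time $\widetilde O(d^3)\,(2k)^{O(k^4)}\epsilon^{-O(k)}$, with no condition on the weights, means or variances. It recovers the diagonal blocks of a low-rank moment matrix from the univariate marginals, using a new stability theorem for location-scale mixtures. We also prove that every statistical query learner with a fixed polynomial dependence on $d$ must pay a factor $\epsilon^{-\Omega(k)}$, and that its cost is $d^{\Omega(\log k)}$ when $\epsilon=1/k$ and $\log^2d\le k\le d$. If sparse noisy parities are hard, then our exponent of $1/\epsilon$ has the optimal order among all algorithms with a fixed exponent of $d$. Under the same assumption, no fully polynomial algorithm exists, even when all components share one diagonal covariance.

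## 1 Introduction

Density estimation for Gaussian mixtures is a basic problem of unsupervised learning. The learner observes independent samples and must return a distribution close to their source. This goal remains meaningful when components overlap so heavily that clustering is impossible.

We study components with diagonal covariances, also called axis-aligned Gaussians. This is a standard choice in high dimensions, since each feature has its own noise level in each class while the model has only $O(kd)$ parameters. Its sample complexity is $\widetilde\Theta(kd/\epsilon^2)$ (Ashtiani et al., 2020), but the estimator attaining that bound takes time exponential in $d$.

The computational picture is clearer for the two neighboring models. With a common spherical covariance, Suresh et al. (2014) obtained a running time whose exponent of $d$ is independent of $k$. Diakonikolas and Kane (2020) made the dependence on $k$ quasi-polynomial, and a recent preprint obtains polynomial time (Do and Dao, 2026). With unrestricted covariances, the problem is polynomial for each fixed $k$ (Moitra and Valiant, 2010), and statistical query algorithms require complexity $d^{\Omega(k)}$ (Diakonikolas, Kane and Stewart, 2017). That lower bound hides a direction in general position, so its covariances are not diagonal.

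For diagonal covariances, Feldman, O'Donnell and Servedio (2006) gave an algorithm with running time $(Ld/\epsilon)^{O(k^3)}$, where $L$ measures the range of the parameters. Faster methods use separation and spreading conditions (Chaudhuri and Rao, 2008), rank and incoherence conditions (Anandkumar, Hsu and Kakade, 2012), or random perturbations of the means (Bhaskara et al., 2014). Score matching gives time $d^{\operatorname{poly}(k/\epsilon)}$ for bounded, well-conditioned components (Chen, Kontonis and Shah, 2024).

To our knowledge, two questions have remained open. Can arbitrary diagonal mixtures be learned with an exponent of $d$ that is independent of $k$? Can they be learned in time polynomial in $d$, $k$ and $1/\epsilon$ together?

This article answers the first question positively, and the second negatively in the statistical query model and under a standard hardness assumption. First, we prove that a univariate Gaussian mixture stably determines the law of two draws from the same hidden component. The stability exponent is linear in $k$ and uniform over all parameters. Second, we use this to correct the diagonal blocks of a moment matrix. Learning then reduces to a search in $k$ dimensions, with total time nearly cubic and sample size nearly linear in $d$. Third, we hide a noisy parity in a diagonal mixture, which shows that the resulting factor $\epsilon^{-O(k)}$ is of the right order.

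Throughout, $g_{\mu,v}$ is the normal density with mean $\mu$ and variance $v$, $g_v=g_{0,v}$, and $\Phi$ is the standard normal distribution function. We identify distributions with their densities, so $\operatorname{TV}(P,Q)=\|P-Q\|_1/2$. An unmarked norm is the Euclidean or spectral norm. The letter $C$ denotes an absolute constant that may change between occurrences, while numbered constants are fixed. Running times are in the real arithmetic model, with eigendecomposition at cubic cost and with elementary functions, $\Phi$, $\Phi^{-1}$ and normal sampling at unit cost.

Section 2 describes the algorithm, and Section 3 states its guarantees. Section 4 gives the lower bounds, and Section 5 compares neighboring models. All proofs are in the Supplementary Appendix.

## 2 Model and Estimation

### 2.1 Model set-up

We observe independent samples from

$$P=\sum_{a=1}^k w_ap_a,\qquad p_a(x)=\prod_{j=1}^d g_{\mu_{aj},v_{aj}}(x_j).\tag{2.1}$$

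The weights are nonnegative and sum to one. The means and positive variances are arbitrary. Given $k$ and $\epsilon\in(0,1/2]$, a *learner* must return $\widehat P$ with $\operatorname{TV}(P,\widehat P)\le\epsilon$, with probability at least $2/3$. It is *proper* if $\widehat P$ also has the form (2.1).

Let $P_j$ be the $j$th marginal of $P$. For a univariate mixture $Q=\sum_a w_ag_{\mu_a,v_a}$, define its *replicate law* by

$$Q^{(2)}(x,x')=\sum_a w_a\,g_{\mu_a,v_a}(x)\,g_{\mu_a,v_a}(x').$$

This is the law of two independent draws from one randomly chosen component. Such pairs are never observed.

The algorithm uses the parameters

$$\alpha=\Big(\frac{\epsilon}{C_1k}\Big)^3,\quad w_0=\frac\alpha k,\quad b=\Big\lceil\frac{40}{w_0}\Big\rceil,\quad \beta=\frac{\alpha}{C_2\sqrt b},\quad \gamma=\frac{w_0\beta^2}{12},\tag{2.2}$$

where $C_1,C_2$ are sufficiently large. We call component $a$ *heavy* if $w_a\ge w_0$.

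### 2.2 Construction of bounded features

Raw moments are unsuitable when the parameters have an unbounded range. For each coordinate, we instead choose thresholds $\xi_{j1}<\dots<\xi_{jb}$ such that

$$\text{each of the resulting } b+1 \text{ intervals has } P_j\text{-mass at most } w_0/20.\tag{2.3}$$

Define

$$\phi_j(x_j)=b^{-1/2}\big(\mathbf 1\{x_j\le\xi_{jl}\}\big)_{l\le b},\qquad \phi(x)=(\phi_j(x_j))_{j\le d},\qquad \theta_a=\mathbb E_{p_a}\phi .$$

Two values of its distribution function determine a Gaussian. This gives a decoder $\operatorname{Dec}(\theta)$ for $\theta\in\mathbb R^{db}$. In coordinate $j$, put $F_l=\sqrt b\,\theta_{jl}$ and find $l<l'$ with $F_l\in[0.15,0.35]$ and $F_{l'}\in[0.65,0.85]$. Take the Gaussian whose distribution function has these values at $\xi_{jl}$ and $\xi_{jl'}$, or take $g_1$ if no such pair exists. The decoder returns the product of these $d$ Gaussians.

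### 2.3 Correction of the diagonal blocks

Independence within each component gives

$$\Sigma:=\mathbb E_P\phi\phi^\top=M+B,\qquad M=\sum_a w_a\theta_a\theta_a^\top,\qquad B=\operatorname{diag}(B_1,\dots,B_d),$$

where

$$B_j=\sum_aw_a\operatorname{Cov}_{p_a}(\phi_j)=\frac12\int\big(\phi_j(x)-\phi_j(x')\big)\big(\phi_j(x)-\phi_j(x')\big)^\top dP_j^{(2)}.\tag{2.4}$$

The range of $M$ has dimension at most $k$ and contains every heavy $\theta_a$. Only its off-diagonal blocks are directly observable.

Working with off-diagonal moments goes back at least to Feldman, O'Donnell and Servedio (2006, 2008). Heteroskedastic PCA imputes a diagonal from the off-diagonal entries under an incoherence condition (Zhang, Cai and Wu, 2022). We have no such condition: a coordinate can distinguish components while being pairwise independent of every other coordinate. We therefore obtain the correction from (2.4), replacing $P_j$ by a mixture of $k$ Gaussians fitted to that coordinate alone.

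### 2.4 Two-stage estimation

The first stage lists candidate components by searching a principal subspace, as Suresh et al. (2014) do for spherical mixtures. The second fits weights over that list by convex optimization, following Diakonikolas and Kane (2020). Each step uses fresh samples, in numbers specified in Appendix B.2.

**Algorithm 1.**

1. Take $\xi_{jl}$ to be the empirical $l/(b+1)$ quantile of coordinate $j$.
2. For each $j$, fit a mixture of $k$ univariate Gaussians to $P_j$, to the $L_1$ accuracy $\eta$ of Theorem 3.1, and evaluate (2.4) on the fit. Let $\widehat B_j$ be the entrywise median over $O(\log 2d)$ independent repetitions.
3. Let $\widehat\Sigma$ be the empirical mean of $\phi\phi^\top$. Let $V$ be the span of the top $k$ eigenvectors of $\widehat M=\widehat\Sigma-\widehat B$, with orthogonal projection $\Pi$.
4. Draw $O(w_0^{-1}\log 2k)$ samples $x$. Around each $\Pi\phi(x)$, place a grid of spacing $\beta/\sqrt k$ on a cube in $V$ of half-side $\sqrt{2k}$. Decode all grid points to obtain $q_1,\dots,q_N$.
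5. Approximately maximize the expected log-likelihood of $q_\pi=\sum_l\pi_lq_l$, over probability vectors with every $\pi_l\ge\alpha/N$, by projected stochastic gradient ascent. Output $q_{\widehat\pi}$.

## 3 Theoretical Guarantees

We first justify the diagonal correction, and then state the guarantee for the whole algorithm.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\gamma\in(0,1)$, and let $Q,\widetilde Q$ be any mixtures of at most $k$ univariate Gaussians. If*

$$\|Q-\widetilde Q\|_1\le\eta:=(2k)^{-C_0k^3}\gamma^{10k},$$

*then $\|Q^{(2)}-\widetilde Q^{(2)}\|_1\le\gamma$.*

The bound on the number of components is essential, since a Gaussian is itself a continuous mixture of narrower Gaussians. The proof uses zero counting and deconvolution, two ideas of Kalai, Moitra and Valiant (2010). Moitra and Valiant (2010) used them to identify bounded, separated parameters. Bakshi et al. (2022) proved stability for arbitrary mixtures with an exponent depending on $k$. Theorem 3.1 gives an exponent linear in $k$ even when variances cluster at many scales. The main point is that the costs of resolving successive scales telescope.

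**Theorem 3.2.** *Let $F=(2k)^{Ck^4}\epsilon^{-Ck}$. For every mixture (2.1), Algorithm 1 returns a mixture of Gaussians with diagonal covariances that is within total variation distance $\epsilon$ of $P$, with probability at least $0.9$. Its sample size and running time are, respectively, at most*

$$\big\{d\,(k/\epsilon)^C+F\big\}\log 2d\qquad\text{and}\qquad\big\{d^3(k/\epsilon)^C+dF\big\}\log 2d.$$

*A proper learner achieves the same guarantee with additional time $d\,(k/\epsilon)^{Ck^2}$.*

The dependence of the sample size on $d$ is optimal up to logarithmic factors. Theorem 3.2 also gives polynomial time for a growing number of components: it suffices that $k=O((\log d/\log\log d)^{1/4})$ and $\epsilon\ge d^{-1/k}$.

## 4 Computational Lower Bounds

All hard mixtures in this section have coordinate means in $[-\sqrt k,\sqrt k]$ and variances in $[1/2,1]$.

### 4.1 Statistical query learners

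A statistical query learner (Kearns, 1998) adaptively submits functions $\psi:\mathbb R^d\to[-1,1]$. It receives $\mathbb E_P\psi$ up to an adversarial error $\tau$. If it makes at most $J\ge1$ queries, we define its *cost* as $J/\tau^2$. Its output may be any distribution.

**Theorem 4.1.** *Let $t\ge2$, $m\ge4t$ and $d\ge2t$ be integers, and let $\epsilon\le2^{-20t}$. If $k\ge2^t(m+2)$, every statistical query learner has cost at least*

$$\frac12\min\Big\{\binom dt,\ \epsilon^{-m/(2t)}\Big\}.$$

*If $k\ge(2m+2)^t$, this holds even when all components share one unknown diagonal covariance.*

**Corollary 4.1.** *The following hold for statistical query learners.*

1. *For each integer $c\ge1$ there is $c'>0$ such that a cost bound $d^cf(k,\epsilon)$, valid for all $d$, requires $f(k,\epsilon)\ge\epsilon^{-c'k}$ whenever $k\ge1/c'$ and $\epsilon\le c'$.*
2. *If $\epsilon=1/k$ and $\log^2d\le k\le d$, the cost is $d^{\Omega(\log k)}$ as $d\to\infty$.*
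3. *If $k=d=1/\epsilon$, the cost is $d^{\Omega(\log d/\log\log d)}$ even with a common diagonal covariance.*

The construction combines two known devices. Parities and decision trees can be represented by product mixtures (Feldman, O'Donnell and Servedio, 2008; Chen and Moitra, 2019). Moment matching makes a finite mixture resemble one Gaussian (Diakonikolas, Kane and Stewart, 2017). Matching $m$ moments separately in $t$ coordinates takes about $(2m)^t$ components. A telescoping decomposition reduces this to about $2^tm$, which gives the exponent linear in $k$.

### 4.2 General learners

For $S\subseteq[d]$, let $U_S(\sigma)=2^{-d}(1+\frac12\prod_{j\in S}\sigma_j)$ on $\{\pm1\}^d$. When $d\in S$, this is the law of a uniform example labeled by a parity with noise rate $1/4$.

**Assumption 4.1.** For every $c$ there is $t\ge2$ such that no randomized algorithm running in time $O(d^c)$ distinguishes samples of $U_S$ from uniform samples with advantage $1/2$ for every unknown $S$ of size $t$.

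This says that the exponent needed to detect a sparse noisy parity is unbounded in its size. Known algorithms have an exponent linear in $t$; see Valiant (2015).

**Theorem 4.2.** *Suppose Assumption 4.1 holds. Consider learners whose output density can be evaluated within their running time.*

1. *No learner runs in time $f(k)(d/\epsilon)^{O(1)}$, for any $f$, even with a common diagonal covariance.*
2. *If a learner runs in time $d^cf(k)\epsilon^{-a(k)}$, with $c$ constant and $a(k)\ge0$, then $a(k)=\Omega(k)$.*

Under this assumption, Theorems 3.2 and 4.2 determine the exponent of $1/\epsilon$ to be $\Theta(k)$. We do not determine the optimal dependence on $k$ at constant accuracy. There, our upper bound is $2^{O(k^4\log 2k)}$ and our statistical query lower bound is $2^{\Omega(k)}$.

## 5 Comparison with Spherical and Discrete Mixtures

Corollary 4.1 shows that polynomial-time guarantees for a common spherical covariance cannot extend to a common diagonal covariance in the statistical query model. In the hard instance, the learner even knows the two values that occur on the diagonal. It lacks only their locations.

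Theorem 3.2 separates Gaussian products from binary products in the other direction. The law $U_S$ is exactly a mixture of $2^t$ binary products, and its marginals reveal nothing about $S$. Assumption 4.1 therefore excludes time $d^{O(1)}f(k,\epsilon)$ in the binary model. A Gaussian mixture can conceal its relevant coordinates only up to a precision that depends on $k$ and $\epsilon$, and not on $d$.

---

# Supplementary Appendix

Appendix A states the results we use from the literature. Appendices B and C prove the results of Sections 3 and 4.

## A Auxiliary Lemmas

### A.1 Lemmas on univariate mixtures

**Lemma A.1** (Kalai, Moitra and Valiant, 2010). *A nonzero linear combination of $K$ Gaussian densities with distinct variances has at most $2K-2$ real zeros.*

Sign changes persist under small perturbations of the variances. Hence every linear combination of $K$ Gaussian densities has at most $2K-2$ sign changes.

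**Lemma A.2** (Li and Schmidt, 2017). *Given $\widetilde O(k/\eta^2)$ samples from any mixture of $k$ univariate Gaussians, one can find a mixture of $k$ Gaussians within $L_1$ distance $\eta$, with probability at least $0.9$, in time $(k\log(1/\eta))^{O(k^4)}+\widetilde O(k/\eta^2)$.*

**Lemma A.3** (Richter–Tchakaloff; see Bayer and Teichmann, 2006). *Given a probability measure and $n$ integrable functions, some nonnegative measure with at most $n$ atoms gives each function the same integral.*

### A.2 Lemmas on estimation

**Lemma A.4** (Matrix Bernstein; see Tropp, 2015). *Let $Y_1,\dots,Y_n\in\mathbb R^D$ be i.i.d., with $\|Y_i\|^2\le d$ and $\mathbb EY_iY_i^\top\preceq I$. For $\gamma\le1$,*

$$\Pr\Big\{\Big\|\frac1n\sum_iY_iY_i^\top-\mathbb EY_1Y_1^\top\Big\|>\gamma\Big\}\le2D\exp\{-n\gamma^2/(Cd)\}.$$

**Lemma A.5** (Shalev-Shwartz and Ben-David, 2014, Chapter 14). *For convex $L$-Lipschitz losses on a closed convex set of diameter $D$, the average of $n$ projected stochastic gradient iterates, with step size $D/(L\sqrt n)$, has expected excess risk at most $DL/\sqrt n$.*

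**Lemma A.6** (Hypothesis selection; see Daskalakis and Kamath, 2014). *Suppose one of $n$ given densities is within total variation distance $\alpha$ of $P$. With probability $0.99$, one can select a density within $C\alpha$, using $O(\alpha^{-2}\log 2n)$ samples of $P$ and $\operatorname{poly}(n/\alpha)$ draws from and evaluations of the given densities.*

## B Proofs for Section 3

Three supporting lemmas are stated where they are needed and proved in Appendix B.3.

### B.1 Proof of Theorem 3.1

The first lemma bounds the cost of undoing Gaussian smoothing. The second separates narrow components from wide ones.

**Lemma B.1.** *If $f$ is a linear combination of at most $K$ Gaussian densities and $0<u\le U$, then*

$$\|f*g_u\|_1\le(CKU/u)^K\,\|f*g_U\|_1.$$

**Lemma B.2.** *Let $\ell=\log(1/\eta)\ge1$. Let $f_1,f_2$ each be a linear combination of at most $K$ Gaussian densities, with absolute coefficients summing to at most $2$. Suppose the variances in $f_1$ are at most $u$, and those in $f_2$ are at least $U\ge36K^2\ell^2u$. Then*

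$$\max\{\|f_1\|_1,\|f_2\|_1\}\le5(\|f_1+f_2\|_1+\eta).$$

Put $K=2k$ and $\ell=\log(1/\eta)$. Write $Q-\widetilde Q=\sum_{a=1}^Kc_ag_{\mu_a,v_a}$, with $v_1\le\dots\le v_K$ and $\sum_a|c_a|\le2$. For an interval $I$ of indices, let $v(I)$ be its smallest variance, and let $D(I)$ be its largest variance minus $v(I)$. Define

$$H_I(u)=\Big\|\sum_{a\in I}c_a\,g_{\mu_a,\;v_a-v(I)+u}\Big\|_1,\qquad u>0.$$

Convolution contracts $L_1$, so $H_I$ is nonincreasing. Apply Lemma B.1 to the combination defining $H_I(u/2)$, with smoothing variances $u/2$ and $U-u/2$. This gives

$$H_I(u)\le(CKU/u)^KH_I(U)\qquad(0<u\le U).\tag{B.1}$$

Fix $\delta\in(0,1)$ and set

$$r(I)=\min\big\{1,\max\{\delta,\,2D(I)/v(I)\}\big\},\qquad \Psi(I)=r(I)^KH_I\big(r(I)v(I)\big).$$

Since $H_{[K]}(v_1)\le\eta$, inequality (B.1) gives $\Psi([K])\le(CK)^K\eta$.

*Splitting an interval.* We claim that if $r(I)>\delta$, then $I$ splits into two nonempty intervals $J$, each satisfying

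$$\Psi(J)\le(2K\ell)^{CK^2}\{\Psi(I)+\eta\}.\tag{B.2}$$

Relabel $I$ as $\{1,\dots,n\}$. Put $y_a=v_a-v_1$, $D=D(I)=y_n>0$ and $\Gamma=72K^2\ell^2$. Here $r(I)v_1=\min\{v_1,2D\}$.

Let $j<n$ be the largest index with $y_{j+1}\ge\Gamma y_j$. It exists because $y_1=0$, and maximality gives $y_{j+1}\ge D\Gamma^{-K}$. Take

$$J_-=\{1,\dots,j\},\qquad J_+=\{j+1,\dots,n\},\qquad u=\min\{v_1,\,y_{j+1}/\Gamma\}.$$

Then $1\le r(I)v_1/u\le2\Gamma^{K+1}$, so (B.1) yields

$$r(I)^KH_I(u)\le(CK\Gamma^{K+1})^K\,\Psi(I).\tag{B.3}$$

In the combination defining $H_I(u)$, the variances in $J_-$ are at most $2y_{j+1}/\Gamma$. Those in $J_+$ are at least $y_{j+1}$. Lemma B.2 therefore gives

$$\max\{H_{J_-}(u),\ H_{J_+}(y_{j+1}+u)\}\le5\{H_I(u)+\eta\}.$$

Moreover, $u\le r(I)v(J_-)$ and $y_{j+1}+u\le\min\{v_{j+1},2D\}\le r(I)v(J_+)$. By monotonicity, both parts satisfy

$$H_J\big(r(I)v(J)\big)\le5\{H_I(u)+\eta\}.$$

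We have $r(J)\le r(I)$, because $D(J)\le D(I)$ and $v(J)\ge v(I)$. Another application of (B.1) gives

$$\Psi(J)\le(CK)^K\,r(I)^K\,H_J\big(r(I)v(J)\big).$$

Combining the last two displays with (B.3) and $r(I)\le1$ proves (B.2).

*Iterating the split.* Starting from $[K]$, split until every interval has $r(J)=\delta$. The depth is less than $K$. Hence every final interval satisfies

$$D(J)\le\delta v(J)/2,\qquad H_J\big(\delta v(J)\big)\le(2K\ell)^{CK^3}\delta^{-K}\eta.\tag{B.4}$$

*Passing to replicate laws.* Fix a final interval and write $v=v(J)$. The operator

$$(Tf)(x,x')=\int f(y)\,g_{y,v}(x)\,g_{y,v}(x')\,dy$$

contracts $L_1$. For $a\in J$, put $s_a=v_a-v+\delta v\le2\delta v$, and let $Y\sim g_{\mu_a,s_a}$. Then

$$\|Tg_{\mu_a,s_a}-g_{\mu_a,v_a}^{\otimes2}\|_1\le2\,\mathbb E\|g_{Y,v}-g_{\mu_a,v_a}\|_1\le C\Big(\frac{\mathbb E|Y-\mu_a|}{\sqrt v}+\frac{v_a-v}{v}\Big)\le C\sqrt\delta.$$

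It follows that

$$\Big\|\sum_{a\in J}c_a\,g_{\mu_a,v_a}^{\otimes2}\Big\|_1\le H_J(\delta v)+C\sqrt\delta\sum_{a\in J}|c_a|.$$

Sum over the final intervals and use (B.4). Since $\ell^A\eta^{1/2}=\ell^Ae^{-\ell/2}\le(2A)^A$ for $A\ge1$, we obtain

$$\|Q^{(2)}-\widetilde Q^{(2)}\|_1\le C\sqrt\delta+(2K)^{CK^3}\delta^{-K}\eta^{1/2}.$$

The constants here do not depend on $C_0$. Choose $\delta=(\gamma/2C)^2$. The first term is $\gamma/2$. The second is at most $(2k)^{C'k^3-C_0k^3/2}\gamma^{k}$ for an absolute $C'$, and this is at most $\gamma/2$ for large $C_0$. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.3.** *Suppose (2.3) holds and $a$ is heavy. If $\|\theta-\theta_a\|\le1/(20\sqrt b)$, then $\operatorname{TV}(\operatorname{Dec}(\theta),p_a)\le C\sqrt b\,\|\theta-\theta_a\|$.*

We show that each step succeeds with probability at least $0.99$, conditionally on the preceding steps.

*Step 1.* Use $Cw_0^{-2}\log 2d$ samples. By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical marginal distribution functions have uniform error at most $w_0/100$. Rounding the quantiles contributes at most $w_0/200$. Each interval therefore has mass at most $w_0/40+w_0/50+w_0/200=w_0/20$, which is (2.3).

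*Step 2.* By Lemma A.2 and Theorem 3.1, each repetition estimates $P_j^{(2)}$ within $\gamma$ in $L_1$, with probability at least $0.9$. Every entry of the integrand in (2.4) is bounded by $1/b$. A successful repetition thus estimates all entries of $B_j$ within $\gamma/b$.

By a Chernoff bound and a union bound, more than half the repetitions succeed for every $j$. The medians then have the same accuracy, so $\|\widehat B-B\|\le\gamma$.

*Step 3.* Since $\|\phi_j\|\le1$, we have $\|\phi\|^2\le d$. The matrix $\operatorname{Cov}_{p_a}(\phi)$ is block diagonal, so it is at most $I$, and hence $0\preceq B\preceq I$.

Apply Lemma A.4 to $(\Sigma+I)^{-1/2}\phi(x)$ with $Cd\gamma^{-2}\log(2db)$ samples. It gives

$$\pm(\widehat\Sigma-\Sigma)\preceq\gamma(\Sigma+I)\preceq\gamma M+2\gamma I.$$

Therefore

$$(1-\gamma)M-3\gamma I\preceq\widehat M\preceq(1+\gamma)M+3\gamma I.$$

Because $M$ has rank at most $k$, the $(k+1)$st largest eigenvalue of $\widehat M$ is at most $3\gamma$. Thus, for every unit vector $z\perp V$ and every heavy $a$,

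$$w_0\langle z,\theta_a\rangle^2\le z^\top Mz\le\frac{6\gamma}{1-\gamma}\le12\gamma.$$

By (2.2), $\|\theta_a-\Pi\theta_a\|\le\beta$.

*Step 4.* For $x\sim p_a$, we have $\mathbb E\|\Pi(\phi(x)-\theta_a)\|^2\le k$. By Markov's inequality, for heavy $a$ a sample from $P$ satisfies $\|\Pi(\phi(x)-\theta_a)\|\le\sqrt{2k}$ with probability at least $w_0/2$. Hence, with probability at least $0.99$, such a sample is drawn for every heavy component.

One of its grid points is within $\beta$ of $\Pi\theta_a$, and so within $2\beta$ of $\theta_a$. For large $C_2$, Lemma B.3 shows that the decoded point is within total variation distance $\alpha$ of $p_a$. The list has size

$$N\le Cw_0^{-1}\log(2k)\,(Ck/\beta)^k\le(k/\alpha)^{Ck}.$$

*Step 5.* Replace each heavy component of $P$ by a nearby candidate, and each remaining component by any candidate. Then mix in the uniform weight vector with proportion $\alpha$. Since the components that are not heavy have total weight at most $\alpha$, this gives a feasible $\pi^*$ with $\operatorname{TV}(P,q_{\pi^*})\le3\alpha$.

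Let $\bar q=N^{-1}\sum_lq_l$. On the feasible set, the loss $-\log(q_\pi(x)/\bar q(x))$ is bounded and convex in $\pi$. Its partial derivatives are at most $N/\alpha$ in absolute value. By Lemma A.5 and Markov's inequality, $CN^3/\alpha^4$ steps give

$$\mathbb E_P\log(q_{\pi^*}/q_{\widehat\pi})\le\alpha$$

with probability at least $0.99$. The logarithm is bounded in absolute value by $\log(N/\alpha)$. Changing the measure from $P$ to $q_{\pi^*}$ therefore gives

$$\operatorname{KL}(q_{\pi^*}\,\|\,q_{\widehat\pi})\le\alpha+6\alpha\log(N/\alpha)\le C\alpha k\log(k/\alpha)\le C\epsilon^2/C_1^2.$$

For large $C_1$, Pinsker's inequality and the triangle inequality yield $\operatorname{TV}(P,q_{\widehat\pi})\le\epsilon$.

*Resources.* Steps 1 and 3 use at most $d(k/\epsilon)^C\log2d$ samples and $d^3(k/\epsilon)^C\log2d$ time. In Step 2, $1/\eta=(2k)^{O(k^3)}\epsilon^{-O(k)}$. The inequality $\log^A(1/\eta)\le A^A/\eta$ bounds the cost of each univariate fit by $F$, and the same samples serve all coordinates. Steps 4 and 5 use $(k/\epsilon)^{O(k)}$ samples and $d(k/\epsilon)^{O(k)}$ time.

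*Proper learning.* In place of Step 5, list all mixtures of $k$ candidates whose weights are multiples of $1/\lceil k/\alpha\rceil$. There are $(k/\epsilon)^{O(k^2)}$ such mixtures, and one is within $3\alpha$ of $P$. Lemma A.6 selects one within $C\alpha\le\epsilon$. ∎

### B.3 Proofs of supporting lemmas

#### B.3.1 Proof of Lemma B.1

By scaling, assume $u=1\le U$, and assume $f\not\equiv0$. By Lemma A.1, $f$ changes sign at points $z_1,\dots,z_n$ with $n\le2K$. We interpolate a test function at these points, using factors that are bounded on the real line.

Let $\zeta(z)=\int_0^ze^{-w^2/2}\,dw$. For $z=x+\mathrm iy$,

$$|\zeta(z)|\le\sqrt{\pi/2}+|y|e^{y^2/2}\le3e^{y^2}.\tag{B.5}$$

We also have

$$|\zeta(z)|\ge\tfrac12\min\{1,|z|\}\qquad\text{if }|y|\le1/4.\tag{B.6}$$

Indeed, for $|z|\le1$, the power series gives $|\zeta(z)-z|\le|z|/4$. For $|z|>1$, we have $|x|>0.96$. Then $|\zeta(x)|\ge0.96-0.96^3/6>0.8$, while $|\zeta(z)-\zeta(x)|\le e^{1/32}/4<0.3$.

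Put $L=4\sqrt{KU}$, $\zeta_i(z)=\zeta((z-z_i)/L)$, $E_0=1$ and $E_i=\zeta_1\cdots\zeta_i$. The function $E_nf$ has constant sign on $\mathbb R$.

Take any measurable $\psi$ with $|\psi|\le1$. The function $\psi_0=\psi*g_1$ is entire and is bounded by $2$ on the strip $|\operatorname{Im}z|\le1$. Define

$$\psi_i(z)=\frac{\psi_{i-1}(z)-\psi_{i-1}(z_i)}{\zeta_i(z)},\qquad i=1,\dots,n.$$

By (B.6), the only zero of $\zeta_i$ in the strip is the simple zero $z_i$, so $\psi_i$ is holomorphic there. Where $|z-z_i|\ge1$, we have $|\zeta_i(z)|\ge1/(2L)$, and thus $|\psi_i(z)|\le4L\sup|\psi_{i-1}|$. The maximum principle extends this bound to $|z-z_i|\le1$. Hence $|\psi_i|\le2(4L)^i$ on the strip.

Unwinding the recursion gives

$$\psi_0=\sum_{i=0}^{n-1}\psi_i(z_{i+1})E_i+\psi_nE_n.$$

Since $\int|E_nf|=|\int E_nf|$, we conclude that

$$\Big|\int\psi\,(f*g_1)\Big|=\Big|\int\psi_0f\Big|\le2(4L)^n\sum_{i=0}^n\Big|\int E_if\Big|.\tag{B.7}$$

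It remains to bound these integrals using $f*g_U$. Let $Z,Z'$ be independent standard normal variables, and put $\chi_i(x)=\mathbb E\,E_i(x+\mathrm i\sqrt U Z)$. By (B.5), $|E_i(x+\mathrm iy)|\le3^ne^{y^2/(8U)}$, so $|\chi_i|\le2\cdot3^n$. The mean value property gives

$$(\chi_i*g_U)(x)=\mathbb E\,E_i\big(x+\sqrt U(Z'+\mathrm iZ)\big)=E_i(x).$$

Therefore $|\int E_if|=|\int\chi_i\,(f*g_U)|\le2\cdot3^n\|f*g_U\|_1$. Substitute this in (B.7) and take the supremum over $\psi$. The resulting factor is $4(n+1)(12L)^n\le(CKU)^K$. ∎

#### B.3.2 Proof of Lemma B.2

Let $A$ be the union of the intervals of radius $\sqrt{2\ell u}$ around the means in $f_1$. Its length is at most $3K\sqrt{\ell u}$. The Gaussian tail bound gives $\int_{A^c}|f_1|\le2\eta$, so

$$\int_{A^c}|f_2|\le\|f_1+f_2\|_1+2\eta.$$

The Fourier transform of $f_2$ satisfies $|\widehat f_2(\omega)|\le\min\{\|f_2\|_1,\,2e^{-U\omega^2/2}\}$. Splitting the inversion integral at $|\omega|=\sqrt{2\ell/U}$ gives

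$$\|f_2\|_\infty\le\sqrt{\ell/U}\,(\|f_2\|_1+\eta).$$

Since $3K\ell\sqrt{u/U}\le1/2$, it follows that $\int_A|f_2|\le(\|f_2\|_1+\eta)/2$. Adding the two regions gives $\|f_2\|_1\le2\|f_1+f_2\|_1+5\eta$. The triangle inequality then gives $\|f_1\|_1\le3\|f_1+f_2\|_1+5\eta$. ∎

#### B.3.3 Proof of Lemma B.3

Fix $j$. Let $F_l^*$ be the distribution function of $g_{\mu_{aj},v_{aj}}$ at $\xi_{jl}$, and put $e_j=\max_l|F_l-F_l^*|$. Then $\sum_je_j^2\le b\|\theta-\theta_a\|^2$, and in particular $e_j\le1/20$.

Because $w_0\,g_{\mu_{aj},v_{aj}}\le P_j$, the sequence $0,F_1^*,\dots,F_b^*,1$ has increments at most $1/20$. It therefore meets both $[0.2,0.3]$ and $[0.7,0.8]$, so the decoder finds a pair $l<l'$. For any pair it selects, $F_l,F_l^*\in[0.1,0.4]$ and $F_{l'},F_{l'}^*\in[0.6,0.9]$.

By affine invariance, assume $\mu_{aj}=0$ and $v_{aj}=1$. The decoded standard deviation and mean are

$$\widehat\sigma=\frac{\Phi^{-1}(F_{l'}^*)-\Phi^{-1}(F_l^*)}{\Phi^{-1}(F_{l'})-\Phi^{-1}(F_l)},\qquad \widehat\mu=\Phi^{-1}(F_l^*)-\widehat\sigma\,\Phi^{-1}(F_l).$$

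The function $\Phi^{-1}$ is Lipschitz on $[0.1,0.9]$. The numerator and denominator of $\widehat\sigma$ lie between positive absolute constants. Hence $|\widehat\mu|+|\widehat\sigma-1|\le Ce_j$, and $\widehat\sigma$ is bounded away from zero and infinity. The Kullback–Leibler divergence in coordinate $j$ is therefore at most $Ce_j^2$. Sum over $j$ and apply Pinsker's inequality. ∎

## C Proofs for Section 4

Let $t,m,d,\epsilon$ be as in Theorem 4.1. Put $R=\epsilon^{-m/(2t)}$ and $P_0=g_1^{\otimes d}$. Since $R\ge\epsilon^{-2}\ge2^{40t}$, we have $8t/R\le\epsilon$. Both theorems use the following construction, proved in Appendix C.4.

**Lemma C.1.** *There is an explicit odd function $h:\mathbb R\to[-1,1]$ such that the densities*

$$P_S(x)=P_0(x)\Big\{1+\frac12\prod_{j\in S}h(x_j)\Big\},\qquad S\subseteq[d],\ |S|=t,$$

*have the following properties.*

1. *Their total variation distances from $P_0$ and from one another are at least $8\epsilon$.*
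2. *Each is within $L_1$ distance $8t/R$ of a mixture of at most $2^t(m+2)$ Gaussians with diagonal covariances.*
3. *Each is within $L_1$ distance $8t/R$ of a mixture of at most $(2m+2)^t$ Gaussians with a common diagonal covariance.*

*All coordinate means in these mixtures lie in $[-\sqrt m,\sqrt m]$, and all variances lie in $[1/2,1]$.*

Write $M_S$ for the mixture in part 2 or part 3, as appropriate.

### C.1 Proof of Theorem 4.1

If $\tau<16t/R$, the cost exceeds $R^2/(256t^2)\ge R$. So suppose $\tau\ge16t/R$.

The functions $h_S(x)=\prod_{j\in S}h(x_j)$ are orthogonal in $L_2(P_0)$ and have norm at most one. By Bessel's inequality, each query $\psi$ has $|\langle\psi,h_S\rangle|>\tau$ for at most $\tau^{-2}$ sets $S$. For every other $S$,

$$|\mathbb E_{M_S}\psi-\mathbb E_{P_0}\psi|\le\tau/2+8t/R\le\tau.$$

Let the oracle for $M_S$ return $\mathbb E_{P_0}\psi$ whenever that answer is allowed. Fix the learner's random choices, and consider its run when every answer is $\mathbb E_{P_0}\psi$. This is also its run on $M_S$, for all but $J/\tau^2$ sets $S$.

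The mixtures $M_S$ are at pairwise distance at least $7\epsilon$, so the output of that run is accurate for at most one of them. Averaging over the random choices gives

$$\frac23\binom dt\le J/\tau^2+1.$$

Since $\binom dt\ge6$, the cost is at least $\frac12\binom dt$. ∎

### C.2 Proof of Corollary 4.1

For part 1, take $t=2c$, $m=\lfloor k2^{-t}\rfloor-2$ and $d=t\lceil R^{1/t}\rceil$. The hypotheses of Theorem 4.1 hold when $c'$ is small. We have $\binom dt\ge R$ and $d^c\le(2t)^cR^{1/2}$. Thus $f(k,\epsilon)\ge R^{1/2}/\{2(2t)^c\}\ge\epsilon^{-c'k}$, after decreasing $c'$ if necessary.

For part 2, take $t=\lfloor(\log_2k)/20\rfloor$ and $m=\lfloor k2^{-t}\rfloor-2$. For large $d$, we have $m\ge k^{0.9}\ge4t$ and $\log_2R\ge10m\ge t\log_2d$. The cost is therefore at least $\frac12\binom dt=d^{\Omega(\log k)}$.

For part 3, take $m=\lceil\log_2^2d\rceil$ and $t=\lfloor\log_2d/\log_2(2m+2)\rfloor$. For large $d$, the hypotheses for a common covariance hold, and again $\log_2R\ge10m\ge t\log_2d$. The cost is at least $\frac12\binom dt$. ∎

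### C.3 Proof of Theorem 4.2

We first show that, for the parameters of Theorem 4.1, a learner with running time $T\le R/(400t)$ gives a parity test with running time $O(dT/\epsilon^2)$.

Given $\sigma\in\{\pm1\}^d$, draw independent $Z_j\sim g_1$. Set $x_j=Z_j$ with probability $(1+\sigma_jh(Z_j))/2$, and set $x_j=-Z_j$ otherwise. Since $h$ is odd, the conditional density of $x_j$ is $g_1(1+\sigma_jh)$. This transformation sends the uniform law to $P_0$ and sends $U_S$ to $P_S$.

Run the learner on transformed samples, and let $A=\{x:\widehat P(x)>P_0(x)\}$. Cut off the learner and each evaluation after $T$ steps, treating a failure as $x\notin A$. With $O(\epsilon^{-2})$ fresh samples, estimate the probability of $A$ under the transformed input and under $P_0$. Both errors are at most $\epsilon$ with probability $0.99$. Accept if the first estimate exceeds the second by more than $2\epsilon$.

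On uniform input, the test accepts with probability at most $0.01$. On input $U_S$, the learner's samples are jointly within total variation distance $4tT/R\le0.01$ of samples from $M_S$. Hence $\operatorname{TV}(\widehat P,P_S)\le1.5\epsilon$ with probability at least $0.65$. On that event,

$$P_S(A)-P_0(A)\ge\operatorname{TV}(\widehat P,P_0)-1.5\epsilon\ge\operatorname{TV}(P_S,P_0)-3\epsilon\ge5\epsilon.$$

The test therefore has advantage greater than $1/2$.

For part 1, suppose $T=f(k)(d/\epsilon)^c$ with $c$ a positive integer. Choose $t$ from Assumption 4.1 for the exponent $2c+3$. Take $\epsilon=1/d$, $m=2t(2c+2)$ and $k=(2m+2)^t$. Then $k$ is constant, $T=O(d^{2c})$ and $R=d^{2c+2}$. For large $d$, the test applies and takes time $O(d^{2c+3})$, a contradiction.

For part 2, choose $t$ for the exponent $c+2$. Fix any $k$ for which $m=\lfloor k2^{-t}\rfloor-2\ge4t$. Write $a=a(k)$ and take $\epsilon=d^{-1/(a+2)}$. Then $T=O(d^{c+1})$ and $R=d^{m/(2t(a+2))}$, and the test takes time $O(d^{c+2})$. If $m/(2t(a+2))>c+1$, the test applies for all large $d$, a contradiction. Hence $a(k)+2\ge m/(2t(c+1))=\Omega(k)$. ∎

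### C.4 Proof of Lemma C.1

Put $s=\epsilon^{1/(2t)}/2$ and $v=1-s^2$. Then $(2s)^m=1/R$ and $v\ge1/2$.

*Discretization.* We claim that for every probability density $\rho\le2g_{s^2}$, there is a probability measure $\widetilde\rho$ with at most $m+1$ atoms, all in $[-\sqrt m,\sqrt m]$, such that

$$\|\rho*g_v-\widetilde\rho*g_v\|_1\le8/R.\tag{C.1}$$

Use Lemma A.3 to match the integrals of $1,y,\dots,y^{m-1}$ and $|y|^m$. Under either measure, the last integral is at most $2(\sqrt2s)^m\sqrt{m!}$.

The $L_2$ norm of the $m$th Hermite polynomial gives $\|g_v^{(m)}\|_1\le v^{-m/2}\sqrt{m!}$. Hence the Taylor expansion of $g_v(\cdot-y)$ in $y$, through degree $m-1$, has $L_1$ remainder at most $|y|^mv^{-m/2}/\sqrt{m!}$. The polynomial terms cancel, leaving an error of at most $4(2s)^m$.

By Markov's inequality, the atoms outside $[-\sqrt m,\sqrt m]$ have total mass at most $2(2s)^m$. Moving them to zero adds at most $4(2s)^m$ to the error. This proves (C.1).

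*Choice of $h$.* Let $\nu_\pm=g_{\pm s,\,s^2/2}$. With $z=y/s$,

$$\frac{\nu_\pm(y)}{g_{s^2}(y)}=\sqrt2\,\exp(-z^2/2\pm2z-1)\le\sqrt2\,e<4.$$

Consequently $g_{s^2}=\frac18(\nu_++\nu_-)+\frac34\rho$ for a probability density $\rho\le2g_{s^2}$. Convolving with $g_v$ gives

$$g_1=\bar p+\tfrac34r,\qquad \bar p=\tfrac18(p_++p_-),\qquad p_\pm=g_{\pm s,\,1-s^2/2},\qquad r=\rho*g_v.$$

Define $h=(p_+-p_-)/(8g_1)$. It is odd, and $|h|\le\bar p/g_1\le1$.

*Part 1.* Since $\|p_+-p_-\|_1\ge s$,

$$\operatorname{TV}(P_S,P_0)=\tfrac14\|g_1h\|_1^t\ge\tfrac14(s/8)^t=\tfrac14\,16^{-t}\sqrt\epsilon\ge8\epsilon.$$

For $S'\ne S$, the marginal of $P_{S'}$ on $S$ is $g_1^{\otimes t}$. Comparing marginals on $S$ gives the same bound for $\operatorname{TV}(P_S,P_{S'})$.

*Part 2.* The coordinates outside $S$ are independent standard normal variables, so it suffices to treat those in $S$. Their density is $g_1^{\otimes t}+\frac12\,8^{-t}(p_+-p_-)^{\otimes t}$. Expanding $g_1=\bar p+\frac34r$ one coordinate at a time, and stopping at the first occurrence of $r$, rewrites this density as

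$$8^{-t}\sum_{\sigma\in\{\pm1\}^t}\Big(1+\frac12\prod_j\sigma_j\Big)\bigotimes_{j=1}^tp_{\sigma_j}\;+\;\frac34\sum_{i=1}^t\bar p^{\,\otimes(i-1)}\otimes r\otimes g_1^{\otimes(t-i)}.$$

All coefficients are nonnegative, and each term contains $r$ at most once. Replace $r$ by its approximation from (C.1). The number of components is then at most

$$2^t+(m+1)\sum_{i=1}^t2^{i-1}\le2^t(m+2).$$

Since $\bar p$ has mass $1/4$, the total $L_1$ error is at most $\frac34\sum_{i\ge1}4^{-(i-1)}\cdot8/R=8/R$.

*Part 3.* The same density also equals

$$2^{-t}\sum_{\sigma\in\{\pm1\}^t}\Big(1+\frac12\prod_j\sigma_j\Big)\bigotimes_{j=1}^t\big\{g_1(1+\sigma_jh)\big\}.$$

Here $g_1(1\pm h)=\rho_\pm*g_v$, where $\rho_\pm=g_{s^2}\pm\frac18(\nu_+-\nu_-)$ is a probability density bounded by $2g_{s^2}$. Apply (C.1) to each factor. This gives at most $2^t(m+1)^t$ components and $L_1$ error at most $8t/R$. Every component has variance $v$ on $S$ and variance $1$ elsewhere. ∎
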